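# A Fourth-Root Law for Loss Gap Parity in Federated Learning with Averaged Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss gap parity is enforced by penalizing the variance of the clients' excess losses. We determine how many communication rounds this costs when the server receives one averaged vector per round. There are $K$ clients with $\beta$-smooth, possibly non-convex losses and exact gradients, and the initial objective value is at most $\Delta$. The goal is a model whose gradient norm, divided by the root mean square of the client weights, is at most $\varepsilon$. Put $T=\beta\Delta/\varepsilon^2$ and $\Lambda=\lambda\varepsilon^2/\beta$, where $\lambda$ is the penalty strength. For $\Lambda$ below a small constant, $T$ above a large one, and unrestricted dimension, the optimal number of rounds is

$$\Theta\Big(T\big(1+\min\{(\Lambda K)^{1/4},(\Lambda^2T)^{1/6}\}\big)\Big).$$

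For the strongest penalties in this range, this is $\Theta(\min\{K^{1/4}\varepsilon^{-2},\varepsilon^{-7/3}\})$. A deterministic algorithm, OSPREY, attains the rate. The lower bound covers all randomized algorithms that see client losses, directional derivatives and weighted gradients. It also covers all randomized linear-span protocols, with any number of local steps.

## 1 INTRODUCTION

In federated learning, a shared model can serve some clients much better than others. Erraji, Perrot and Bellet (2026) measure how well a client is served by its *loss gap*, the amount by which its loss exceeds its own optimum. Their algorithm, EAGLE, penalizes the variance of these gaps. As in most fair federated methods, it gives each client a weight and averages the weighted updates.

The penalty couples the clients, since every weight depends on every loss. Erraji et al. single out the resulting need for communication as a key difficulty, and respond by freezing the weights between rounds. Their step size is at most inversely proportional to the penalty strength $\lambda$. With one local step, their guarantee is therefore at best of order $\lambda\varepsilon^{-2}$ rounds, against $\varepsilon^{-2}$ without fairness. Accurate parity calls for large $\lambda$, so it matters how much of this overhead is necessary.

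We answer this question up to absolute constants, for smooth losses, exact gradients and $\lambda\lesssim\beta/\varepsilon^2$. Stationarity is measured after normalizing the weights, as the implementation of EAGLE normalizes its updates.

- Parity costs only a constant factor if and only if $\lambda\lesssim\max\{\beta/(K\varepsilon^2),\sqrt{\beta/\Delta}/\varepsilon\}$.
- At $\lambda\asymp\beta/\varepsilon^2$, it costs a factor $K^{1/4}$, until the total reaches order $\varepsilon^{-7/3}$.
- No rule for choosing the weights does better. Within linear-span protocols, neither do local steps, momentum or client sampling.

We assume no bound on the gradients or on the heterogeneity.

**Related work.** Reweighting underlies AFL (Mohri et al., 2019), q-FFL (Li et al., 2020) and GIFAIR-FL (Yue et al., 2023). Loss gap parity goes back to Chu et al. (2023).

Our objective is a convex function of a smooth map. For a Lipschitz outer function, Drusvyatskiy and Paquette (2019) use either $O(\varepsilon^{-2})$ Jacobians, which cost $K$ rounds each here, or $\tilde O(\varepsilon^{-3})$ Jacobian–vector products. Corollary 1 improves both counts. It exploits the smoothness of each client's loss, which is standard in federated learning but stronger than their operator-norm assumption.

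Our inner solver adapts the "smooth-until-proven-guilty" method that Karmarkar, O'Carroll and Sidford (2025) designed for a fixed matrix, written in the form of Tseng (2000). Learning curvature online (Jiang et al., 2023) and refreshing it periodically (Doikov et al., 2023) are also known ideas. Our rate comes from combining them for a drifting Jacobian.

The lower bound uses the chains and random embeddings of Carmon et al. (2020), and the splitting of a chain between clients of Arjevani and Shamir (2015). Placing a linear system in each link follows Li et al. (2021) and Zhang et al. (2021). Randomized lower bounds are known for a single linear system (Braverman et al., 2020; Dereziński et al., 2026). We need one that survives a number of earlier queries proportional to the dimension, and prove it in Lemma 4.

## 2 FAIR FEDERATED LEARNING: FROM LOSS GAPS TO COMMUNICATION ROUNDS

Client $k\in[K]$ has a loss $L_k:\mathbb R^d\to\mathbb R$ with known infimum $L_k^*$, and a gap $r_k=L_k-L_k^*\ge0$. On $\mathbb R^K$ we use the inner product $\langle u,v\rangle=\frac1K\sum_ku_kv_k$ and its norm $|\cdot|$. Let $\bar r$ be the mean gap and $\sigma=|r-\bar r\mathbf 1|$ the standard deviation of the gaps. The objective is

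$$F(\theta)=H(r(\theta)),\qquad H(r)=\bar r+h(r).$$

The main penalties are

$$h_{\lambda,\alpha}(r)=\begin{cases}\lambda\sigma^2/2&\text{if }\lambda\sigma\le\alpha,\\ \alpha\sigma-\alpha^2/(2\lambda)&\text{otherwise,}\end{cases}\qquad \alpha\in[1,\infty].$$

For $\alpha=\infty$, $F$ is the EAGLE objective up to an additive constant, and our $\lambda$ is $4K/(K-1)$ times its parameter. A finite $\alpha$ caps the size of the weights.

Let $J(\theta)$ be the Jacobian of $r$, and let $w(\theta)=\nabla H(r(\theta))$ be the client weights. Then

$$J^*v=\frac1K\sum_kv_k\nabla L_k,\qquad \nabla F=J^*w,\qquad \|J\|_F^2=\frac1K\sum_k\|\nabla L_k\|^2 .$$

For $\alpha=\infty$ we recover the weights of EAGLE, $w_k=1+\lambda(r_k-\bar r)$.

**Definition 1 ($\varepsilon$-Stationarity).** A model $\theta$ is $\varepsilon$-stationary if $\|\nabla F(\theta)\|\le\varepsilon|w(\theta)|$.

Up to a fixed factor, $\|\nabla F\|/|w|$ is the length of a gradient update with normalized weights. Such scaled criteria are also used in constrained optimization (Cartis et al., 2013). For $\alpha=1$ we have $1\le|w|\le\sqrt2$, so the definition is the usual bound on the gradient norm, up to a constant.

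We consider two models of communication. Both allow randomization and start from $\theta_0=0$.

**Definition 2 (Reweighting Algorithm).** In each round the server chooses any $\theta,u\in\mathbb R^d$ and $v\in\mathbb R^K$. It receives $r(\theta)$, $J(\theta)u$ and $J(\theta)^*v$. Its computation and its output are unrestricted.

Each client thus contributes two scalars and its share of one average. The second model restricts which vectors can be formed, but makes local work and scalar messages free.

**Definition 3 (Span Protocol).** Each client holds a list of vectors, initially $\{0\}$. Between rounds, it may add to its list linear combinations of its vectors and gradients of its loss at its vectors. It may also publish its gap at any of its vectors, and the inner product of any two of them. The number of these operations is bounded by an arbitrary finite constant. In a round, every client submits one of its vectors, and the average joins all lists. All choices may depend on all published scalars. The output is a vector held by some client.

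With full local gradients, FedAvg (McMahan et al., 2017), q-FFL and EAGLE are span protocols, whatever their number of local steps.

## 3 OSPREY: AN OPTIMAL ALGORITHM FOR LOSS GAP PARITY

At a model $\theta$, write $r,J,w$ for the current values, and set

$$W=|w|,\qquad\gamma=4\beta W,\qquad\delta=\frac{\varepsilon^2W}{2048\,\beta},\qquad Q(s)=H(r+Js)+\frac\gamma2\|s\|^2 .$$

OSPREY approximately minimizes the convex function $Q$, which is badly conditioned when $\lambda$ is large. The server keeps an estimate $B$ of $J$, so that only the error $E=J-B$ requires communication. It takes steps that are safe if $E$ is small. An unsafe step exposes a direction in which $E$ is large, and that direction is added to $B$.

Recall that $T=\beta\Delta/\varepsilon^2$ and $\Lambda=\lambda\varepsilon^2/\beta$. The algorithm has two regimes.

| Regime | $m$ | Period $p$ | Reset |
|---|---|---|---|
| $K^3\le\Lambda T^2$ | $\lceil(\Lambda K)^{1/4}\rceil$ | $\lceil K/m\rceil$ | $B\leftarrow J$, in $K$ rounds |
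| $K^3>\Lambda T^2$ | $\lceil(\Lambda^2T)^{1/6}\rceil$ | $\lceil\sqrt T\rceil$ | $B\leftarrow0$ |

**Algorithm 1 (OSPREY).** For outer iterations $i=0,1,\dots$:

1. If $p$ divides $i$, reset $B$. Set $(s,v)=(0,w)$ and $\tau=m\sqrt{\gamma/\lambda}$.
2. Repeat the following trial until $6m$ trials have been accepted.
   - Solve for $(\tilde s,\tilde v)$, where $H^*$ is the convex conjugate of $H$:
   $$\gamma\tilde s+B^*\tilde v+E^*v+m\gamma(\tilde s-s)=0,\qquad r+B\tilde s+Es-\tfrac m\lambda(\tilde v-v)\in\partial H^*(\tilde v).\tag{1}$$
   - If $|E(\tilde s-s)|>\tau\|\tilde s-s\|$, reject the trial and add $EP$ to $B$, where $P$ is the orthogonal projection onto the line through $\tilde s-s$.
   - Otherwise, if $\|E^*(\tilde v-v)\|>\tau|\tilde v-v|$, reject it and add $PE$ to $B$, where $P$ projects onto the line through $\tilde v-v$.
   - Otherwise accept it, and replace $(s,v)$ by
   $$s^+=\tilde s-\tfrac1{m\gamma}E^*(\tilde v-v),\qquad v^+=\tilde v+\tfrac\lambda mE(\tilde s-s).$$
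3. Let $\bar s$ be the mean of the accepted $\tilde s$. If $Q(\bar s)\le Q(0)-\delta$, take the least $t>0$ with $Q(t\bar s)=Q(0)-\delta$, move to $\theta+t\bar s$, and start the next outer iteration.
4. Otherwise, run gradient descent from $s=0$ on $G(s)=F(\theta+s)+\gamma\|s\|^2$, with steps of length $\varepsilon/(56\beta T)$. Return $\theta+s$ as soon as $\|\nabla G(s)\|\le\varepsilon W/4$.

System (1) describes the saddle point of a strongly convex–concave function, so it has a unique solution. The server can solve it once it has $Js$ and $J^*v$, and a trial costs two rounds. Every vector formed is a combination of received averages, with coefficients computed from gaps and inner products. OSPREY therefore fits both Definitions 2 and 3.

**Choosing the hyperparameter $\lambda$.** For the variance penalty, $\nabla F=\nabla\bar r+\lambda\sigma\nabla\sigma$, and $\|\nabla \bar r\|\le\sqrt{2\beta\bar r}$ by (2) below. An $\varepsilon$-stationary model with $\bar r\le\Delta$ thus satisfies

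$$\|\nabla\sigma\|\le2\varepsilon\qquad\text{or}\qquad\sigma\le\frac{\sqrt{2\beta\Delta}+\varepsilon}{\lambda\varepsilon}.$$

At $\lambda\asymp\beta/\varepsilon^2$, the disparity is either $O(\varepsilon)$ or nearly stationary itself. This is why we follow $\lambda$ up to that scale.

### 3.1 Theoretical Analysis

All proofs are in Appendix A.

**Assumptions 1.**

- Each $L_k$ is bounded below and has a $\beta$-Lipschitz gradient.
- The penalty $h$ is convex, nonnegative, $\lambda$-smooth for $|\cdot|$, and unchanged by adding a constant to all gaps.
- $F(\theta_0)\le\Delta$.

Every $h_{\lambda,\alpha}$ satisfies the second condition. Define the *price of parity*

$$\mathcal P=1+\min\{(\Lambda K)^{1/4},\ (\Lambda^2T)^{1/6}\}.$$

**Theorem 1 (Convergence of OSPREY).** *Under Assumptions 1, if $T\ge1$ and $0<\Lambda\le1$, Algorithm 1 returns an $\varepsilon$-stationary model $\theta$ with $F(\theta)\le F(\theta_0)$ in $O(T\mathcal P)$ rounds.*

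To see where the exponent comes from, take $\Lambda=1$. Reloading the Jacobian every $p$ iterations costs $K/p$ rounds per iteration. The accepted trials cost $m$, and correcting the drift of the Jacobian costs $p/m^2$. These three terms balance at $m=K^{1/4}$. The next theorem shows that this balance cannot be improved.

**Theorem 2 (Matching lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $T\ge C$, $0<\Lambda\le c$, and $h=h_{\lambda,\alpha}$ with $\alpha\in[1,\infty]$. Take any randomized reweighting algorithm or span protocol that uses at most $cT\mathcal P$ rounds. Then there are losses satisfying Assumptions 1, in sufficiently high dimension, on which its output fails to be $\varepsilon$-stationary with probability at least $1/2$.*

The hard instance starts at exact parity. Each unit of descent requires solving a linear system whose rows are spread over the clients. The matrix is replaced just often enough that it cannot be learned.

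Theorem 1 also handles non-smooth penalties, such as the standard deviation or the mean absolute deviation of the gaps.

**Corollary 1 (Non-smooth penalties).** *Let the losses be as in Assumptions 1. Let $h_0$ be convex, nonnegative, shift-invariant and $1$-Lipschitz for $|\cdot|$. Suppose that $\bar r+h_0(r)\le\Delta$ at $\theta_0$, and that $T\ge1$. In $O(\min\{K^{1/4}T,\,T^{7/6}\})$ rounds one can find $\theta$, $z\in\mathbb R^K$ and $v\in\partial h_0(z)$ with*

$$|z-r(\theta)|\le\varepsilon^2/\beta,\qquad\|J(\theta)^*(\mathbf 1+v)\|\le\sqrt2\,\varepsilon .$$

*In particular, the prox-linear stationarity measure of Drusvyatskiy and Paquette, with step of order $1/\beta$, is $O(\varepsilon)$ at $\theta$.*

### 3.2 Practical Considerations

**Unfair initial models.** For the variance penalty, $F(\theta_0)$ grows with $\lambda$ unless the initial gaps are equal. This does not matter for bounded losses. For that penalty, Theorem 1 also holds if $F(\theta_0)\le\Delta$ is replaced by $r_k\le\Delta$ everywhere, as shown after its proof.

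**Averaging and memory.** Our models describe all-reduce and in-network aggregation. They offer no privacy guarantee, since reloading $B$ reveals individual gradients. If the server can read all $K$ gradients in one round, it can set $B=J$ and $m=1$ at every iteration, and $O(T)$ rounds suffice. Storing $B$ takes up to $K$ vectors.

## 4 DISCUSSION AND CONCLUSION

With averaged updates, a wide range of penalty strengths costs no more rounds, in order, than training without fairness. Beyond that range the overhead is unavoidable in both of our models, but for $\lambda\le\beta/\varepsilon^2$ it is $O(K^{1/4})$.

The results have several limitations. They concern worst-case stationarity with exact gradients and known $L_k^*$, and we report no experiments. The lower bound does not cover non-smooth penalties, or clients that upload long random sketches of their gradients. We also leave open the optimal rates for $\lambda\gg\beta/\varepsilon^2$ and for the worst-client objective.

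---

# Supplementary Material

## A DETAILED THEORETICAL RESULTS AND PROOFS

Throughout, $c$ and $C$ denote absolute constants that may change from line to line.

### A.1 Upper Bound

Shift invariance gives $\nabla h\perp\mathbf 1$, so $|w|\ge1$. A nonnegative $\beta$-smooth function satisfies $\|\nabla r_k\|^2\le2\beta r_k$. Together with smoothness, this gives

$$\|J\|_F^2\le2\beta\bar r\le 2\beta F,\qquad\|J(\theta+s)-J(\theta)\|_F\le\beta\|s\|,\qquad|r(\theta+s)-r-Js|\le\tfrac\beta2\|s\|^2.\tag{2}$$

Since $H$ is convex and $\lambda$-smooth,

$$H(a)\ge H(b)+\langle\nabla H(b),a-b\rangle+\tfrac1{2\lambda}|\nabla H(a)-\nabla H(b)|^2.\tag{3}$$

Write $w_s=\nabla H(r+Js)$. Then

$$Q(s)\ge Q(s')+\langle\nabla Q(s'),s-s'\rangle+\tfrac\gamma2\|s-s'\|^2+\tfrac1{2\lambda}|w_s-w_{s'}|^2.\tag{4}$$

Let $s^*$ minimize $Q$, and put $w^*=w_{s^*}$ and $D=Q(0)-Q(s^*)$. Note that $\lambda\delta\le W^2/2048$.

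**Lemma 1 (Inner loop).** *We have $Q(\bar s)-Q(s^*)\le D/2$. Each rejection lowers $\|E\|_F^2$ by at least $\tau^2\ge4m^2\varepsilon^2/\Lambda$.*

*Proof.* A rejection replaces $E$ by $E(I-P)$ or $(I-P)E$. The second claim follows from Pythagoras' theorem.

For $z=(s,v)$, let $\|z\|^2=\gamma\|s\|^2+|v|^2/\lambda$ and

$$\Psi(s,v)=\langle v,r+Js\rangle-H^*(v)+\tfrac\gamma2\|s\|^2 .$$

Consider an accepted trial, and let $\xi\in\partial H^*(\tilde v)$ be the vector in (1). The updates give

$$J^*\tilde v+\gamma\tilde s=m\gamma(s-s^+),\qquad\xi-r-J\tilde s=\tfrac m\lambda(v-v^+).$$

The two tests give $\|z^+-\tilde z\|\le\|z-\tilde z\|$. Since $\Psi$ is convex–concave, every $z'=(s',v')$ satisfies

$$\begin{aligned}\Psi(\tilde s,v')-\Psi(s',\tilde v)&\le m\langle z-z^+,\tilde z-z'\rangle\\&=\tfrac m2\big(\|z-z'\|^2-\|z^+-z'\|^2+\|z^+-\tilde z\|^2-\|z-\tilde z\|^2\big)\\&\le\tfrac m2\big(\|z-z'\|^2-\|z^+-z'\|^2\big).\end{aligned}$$

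Average over the $6m$ accepted trials, with $z'=(s^*,w_{\bar s})$. We have $\Psi(\bar s,w_{\bar s})=Q(\bar s)$ and $\Psi(s^*,\cdot)\le Q(s^*)$. So $g=Q(\bar s)-Q(s^*)$ satisfies

$$12g\le\gamma\|s^*\|^2+\tfrac2\lambda|w-w^*|^2+\tfrac2\lambda|w_{\bar s}-w^*|^2\le4D+4g,$$

where the last step uses (4) at $s'=s^*$. Hence $g\le D/2$. ∎

**Lemma 2 (Descent).** *A move $s=t\bar s$ in step 3 satisfies $\|s\|\le\varepsilon/\beta$ and $F(\theta+s)\le F(\theta)-\delta$.*

*Proof.* The minimality of $t$ gives $\langle\nabla Q(s),s\rangle\le0$. Applying (4) to the pair $(0,s)$,

$$\tfrac\gamma2\|s\|^2+\tfrac1{2\lambda}|w_s-w|^2\le\delta .$$

Thus $\|s\|\le\varepsilon/\beta$ and $|w_s|\le2W$. By (2), the smoothness of $H$, and $\lambda\beta^2\|s\|^2\le\beta$,

$$F(\theta+s)\le H(r+Js)+\beta W\|s\|^2+\tfrac\lambda8\beta^2\|s\|^4\le Q(s)=F(\theta)-\delta.\qquad∎$$

**Lemma 3 (Final phase).** *Step 4 takes at most $T$ steps. It returns an $\varepsilon$-stationary model with objective value at most $F(\theta)$.*

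*Proof.* On entering step 4, Lemma 1 gives $D<2\delta$. By (4), $|w^*-w|\le2\sqrt{\lambda\delta}$, so $|w^*|\le2W$. Apply (3) with $a=r(\theta+s)$ and $b=r+Js^*$, and use $J^*w^*=-\gamma s^*$:

$$F(\theta+s)\ge Q(s^*)+\tfrac\gamma2\|s^*\|^2-\gamma\langle s^*,s\rangle-\beta W\|s\|^2+\tfrac1{2\lambda}|w(\theta+s)-w^*|^2 .$$

Completing the square gives, for all $s$,

$$G(s)\ge G(0)-2\delta+\tfrac\gamma4\|s\|^2+\tfrac1{2\lambda}|w(\theta+s)-w^*|^2.\tag{5}$$

Suppose that $G(s)\le G(0)$. Then $F(\theta+s)\le F(\theta)$, and (5) gives

$$\gamma\|s\|\le\sqrt{8\gamma\delta}=\varepsilon W/8,\qquad|w(\theta+s)-w|\le4\sqrt{\lambda\delta}\le W/2 .$$

If the stopping test holds at $s$, then $\|\nabla F(\theta+s)\|\le\varepsilon W/2\le\varepsilon|w(\theta+s)|$, as required.

Otherwise, let $u$ be the next step. Its length is $\ell=\varepsilon/(56\beta T)\le\sqrt{\Delta/\beta}$, so by (2) it changes $r$ by at most $2\sqrt{\beta\Delta}\,\ell$. Since $\lambda\Delta\le T$,

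$$G(s+u)-G(s)\le-\tfrac{\varepsilon W\ell}4+(\beta W+2\lambda\beta\Delta+\gamma)\ell^2\le-\tfrac{\varepsilon W\ell}4+7\beta WT\ell^2=-\frac{\varepsilon^2W}{448\beta T}.$$

The condition $G(s)\le G(0)$ is therefore preserved. By (5) the total decrease is at most $2\delta$, which allows at most $T$ steps. ∎

**Proof of Theorem 1.** Since $F\ge0$, Lemma 2 allows at most $2048T+1$ outer iterations. Each move raises $\|E\|_F$ by at most $\varepsilon$, and rejections never raise it.

Consider a period that starts with $\|E\|_F=e_0$. Its $i$-th move raises $\|E\|_F^2$ by at most $(e_0+i\varepsilon)^2-(e_0+(i-1)\varepsilon)^2$. Its rejections therefore lower $\|E\|_F^2$ by at most $(e_0+p\varepsilon)^2$ in total. By Lemma 1, their number is at most

$$\frac{\Lambda(p+e_0/\varepsilon)^2}{4m^2}.$$

In the first regime, $e_0=0$ and $\Lambda p/m^2\le m+1$. The reset costs $K\le pm$ rounds, and $p\le K\le T$. In the second regime, $e_0\le\sqrt{2T}\,\varepsilon$ by (2), and $\Lambda p/m^2\le2m$.

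In both regimes a period costs $O(pm)$ rounds. The total is $O((T+p)m)=O(T\mathcal P)$. Lemma 3 adds $O(T)$ rounds and gives the conclusion. ∎

*Bounded gaps.* Let $h=h_{\lambda,\infty}$ and $r_k\le\Delta$ everywhere. Then $\|J\|_F^2\le2\beta\Delta$ everywhere, and only the count of outer iterations needs a new argument. While $F\ge2\Delta$, we have $F\le\lambda\sigma^2\le\lambda\Delta^2$ and $W\ge\lambda\sigma\ge\sqrt{\lambda F}$. Each move then lowers $\sqrt F$ by at least $c\sqrt\lambda\,\varepsilon^2/\beta$. So $F<2\Delta$ after $O(T)$ moves, and the proof above applies.

**Proof of Corollary 1.** Apply Theorem 1 with $\lambda=\beta/\varepsilon^2$ to the Moreau envelope

$$h(r)=\min_z\{h_0(z)+\tfrac\lambda2|z-r|^2\}\le h_0(r).$$

At the minimizing $z$, the vector $v=\nabla h(r)=\lambda(r-z)$ lies in $\partial h_0(z)$, so $|v|\le1$. This gives both inequalities.

By the subgradient inequality at $z$, the prox-linear model of $\bar r+h_0(r)$ with parameter $\gamma\asymp\beta$ can decrease by only $O(\varepsilon^2/\beta)$. By strong convexity, its minimizing step $s^*$ satisfies $\gamma\|s^*\|=O(\varepsilon)$. This quantity is the prox-linear measure. ∎

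### A.2 Linear Systems That Resist Preprocessing

The auxiliary notation of A.1 is not used below. Fix a small constant $\eta$ with $1/\eta\in\mathbb N$, and put $\nu=\sqrt\eta/400$ and $M=\lceil\log(8/\nu)\rceil$. Let $m$ be a large multiple of $1/\eta$, and put $j=\eta m$ and $\rho=1-1/m$. Define $\kappa>0$ by $\kappa^2=(1+4\kappa)m(m-1)$, so that $\kappa\asymp m^2$. Let $\mu=(1+2\kappa)/(1+4\kappa)\in[\frac12,1]$.

Let $O$ be a Haar-distributed unitary on $\mathbb C^n$, and let $b$ be an independent uniform unit vector. Define

$$X=(I-\rho O)^{-1},\qquad\Pi=X+X^*-I=\sum_{i\in\mathbb Z}\rho^{|i|}O^i=(1-\rho^2)XX^* .$$

Then $0\preceq\Pi\preceq2mI$. Define also

$$\tilde p=\frac1{\sqrt j}\sum_{i=0}^{j-1}O^ib,\qquad p=\frac{\tilde p}{\max\{1,\|\tilde p\|\}},$$

$$y^*=\frac{\mu\,\Pi p}{2m-1},\qquad\hat y=\frac\mu{2m-1}\sum_{|i|\le Mm}\rho^{|i|}O^ip .$$

Summing the tail gives $\|\hat y-y^*\|\le2e^{-M}\le\nu/4$.

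The vector $y^*$ solves a linear system. Let $Z(y_1,y_2)=(y_1-y_2,\ Oy_1-y_2)$ on $\mathbb C^n\times\mathbb C^n$. Then

$$(I+\kappa Z^*Z)(y_1,y_2)=(p,0)\quad\Longrightarrow\quad y_1=y^*.\tag{6}$$

Indeed, the second equation gives $y_2=\kappa(I+O)y_1/(1+2\kappa)$. The first then becomes

$$\big[(1+4\kappa)I+\kappa^2(I-O)^*(I-O)\big]y_1=(1+2\kappa)p .$$

By the choice of $\kappa$, the bracket equals $(1+4\kappa)m^2(XX^*)^{-1}$. Since $m^2(1-\rho^2)=2m-1$, this proves (6).

A *forward query* returns $Ov$ for a chosen $v$, and a *backward query* returns $O^*v$. Let $\mathcal D$ be the subspace on which $O$ is known. It is the complex span of the forward queries and of the answers to the backward queries. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis.

**Lemma 4 (Preprocessing does not help).** *Let $\eta$ be small enough, $m$ large enough, and $n\ge m^4$. An adaptive procedure makes at most $\eta n$ queries, receives $b$, and then makes at most $4j$ more. With probability at least $0.9$,*

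$$\operatorname{dist}(\hat y,\ \mathcal D+\mathbb Cv)\ge2\nu\qquad\text{for all }v\in\{\mathbf e_i,\ O^*\mathbf e_i:i\in[n]\}.$$

*Proof.* We use Corollary 17 of Meckes and Meckes (2013). It states that if a real function $f$ on $\mathbb U(n')$ is $L$-Lipschitz for the Hilbert–Schmidt norm, then $\Pr(f\ge\mathbb Ef+t)\le e^{-n't^2/(12L^2)}$ under Haar measure.

*Conditioning.* At any moment, let $V=OP_{\mathcal D}$, and let $\mathbb E'$ denote expectation given the history. By invariance of Haar measure and induction over the queries, $O-V$ is conditionally a Haar isometry from $\mathcal D^\perp$ onto $(O\mathcal D)^\perp$. These spaces have dimension at least $n/2$.

The law of $O-V$ is unchanged when it is multiplied by a phase $z$. Averaging $(V+z(O-V))^i$ over $z$ gives

$$\mathbb E'O^i=V^i\quad(i\ge0),\qquad\mathbb E'X=X_V:=(I-\rho V)^{-1}.$$

We may assume that all allowed queries are made, and that each adds to $\mathcal D$ a unit vector $d\perp\mathcal D$. For a forward query, $d=u$ with $u\perp\mathcal D$ known. For a backward query, $d=O^*u$ with $u\perp O\mathcal D$ known. In the end, $\|P_{\mathcal D}\Pi b\|^2$ is the sum of $|\langle d,\Pi b\rangle|^2$ over all queries.

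*Queries before $b$.* In both cases $\langle d,\Pi d\rangle=\langle u,\Pi u\rangle$. Since $Vu=0$ or $V^*u=0$, we have $\langle u,X_Vu\rangle=1$, and so $\mathbb E'\langle d,\Pi d\rangle=1$. As $b$ is independent of $(O,d)$,

$$\mathbb E|\langle d,\Pi b\rangle|^2=\tfrac1n\mathbb E\|\Pi d\|^2\le\tfrac{2m}n\,\mathbb E\langle d,\Pi d\rangle=\tfrac{2m}n .$$

These queries contribute at most $2\eta m$ in expectation.

*Queries after $b$.* Put

$$Y=\|P_{\mathcal D^\perp}X_Vb\|,\qquad Y'=\|P_{(O\mathcal D)^\perp}X_V^*b\| .$$

The vector $a=X_Vb$ satisfies $\rho Va=a-b$. Hence

$$Y^2=\|a\|^2-\|Va\|^2\le\|a\|^2-\|a-b\|^2=2\operatorname{Re}\langle b,X_Vb\rangle-1 .$$

Now $\mathbb E\langle b,X_Vb\rangle=\mathbb E\langle b,Xb\rangle=1$, so $\mathbb EY^2\le1$ at every fixed query index. Exchanging $O$ and $O^*$ gives $\mathbb EY'^2\le1$.

For a forward query, $X_Vu=u$ gives $\mathbb E'\langle d,\Pi b\rangle=\langle u,X_Vb\rangle$, which has modulus at most $Y$. For a backward query, $O\Pi=OX+\rho X^*$ and $V^*u=0$ give $\mathbb E'\langle d,\Pi b\rangle=\rho\langle u,X_V^*b\rangle$, which has modulus at most $Y'$.

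By the resolvent identity, $\Pi$ and $O\Pi$ are $Cm^2$-Lipschitz in $O$. So $\langle d,\Pi b\rangle$ is conditionally sub-Gaussian around its mean, with variance proxy $Cm^4/n\le C$. Each of these $4j$ queries thus contributes at most $C$ in expectation.

*The extra vector.* Adding $v$ to $\mathcal D$ amounts to one more query, chosen from $2n$ candidates. All their conditional means are bounded by $Y+Y'$. The largest squared fluctuation has expectation at most $Cm^4\log(4n)/n\le C\log m$. Altogether,

$$\mathbb E\max_v\|P_{\mathcal D+\mathbb Cv}\Pi b\|^2\le C(\eta m+\log m),$$

with $C$ independent of $\eta$. For small $\eta$ and large $m$, this maximum is at most $m/16$ with probability at least $0.98$.

*Conclusion.* We have $\mathbb E\langle b,O^ib\rangle=0$ for $i\ne0$. It follows that

$$\mathbb E\|\Pi b\|^2\ge m/2,\qquad\mathbb E\|(O-I)\Pi b\|^2\le2/m,\qquad\mathbb E\|\tilde p\|^2=1 .$$

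By concentration, $\|\Pi b\|$ has variance at most $C$. So, outside a further event of probability $0.05$,

$$\|\Pi b\|\ge\sqrt m/2,\qquad\|(O-I)\Pi b\|\le10/\sqrt m,\qquad\|\tilde p\|\le10 .$$

Then $\Pi b$ is at distance at least $\sqrt m/3$ from every $\mathcal D+\mathbb Cv$. Moreover,

$$\|\Pi\tilde p-\sqrt j\,\Pi b\|\le\tfrac12j^{3/2}\|(O-I)\Pi b\|\le5\eta\sqrt{jm}.$$

For $\eta\le1/60$, the vector $\Pi\tilde p$ is therefore at distance at least $\sqrt{jm}/4$. So $y^*$ is at distance at least $\sqrt\eta/160=2.5\nu$, and $\hat y$ is at distance at least $2\nu$. ∎

### A.3 Lower Bound

From now on $\eta,\nu,M$ are fixed absolute constants. We build losses whose smoothness is an absolute constant, and rescale them at the end.

**Parameters.** There are $N$ blocks of $S$ stages each. For a large constant $C_1$, set

$$S=\lceil m^3/\lambda\rceil,\qquad n=\lceil C_1mS/\eta\rceil,\qquad q=\lfloor K/(10n)\rfloor,\qquad R^2=\frac{\kappa K}{2q\lambda}.$$

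We assume that $\lambda\le1$ and $K\ge10n$. Then $m^4\le n\asymp m^4/\lambda$ and $R\asymp S$.

Block $e\in[N]$ has an independent Haar unitary $O_e$, the associated map $Z_e$, and a variable $y^e=(y_1^e,y_2^e)\in\mathbb C^{2n}\cong\mathbb R^{4n}$. Stage $(e,t)$ has a real variable $x_{e,t}$ and an independent uniform unit vector $b_{e,t}$. From $O_e$ and $b_{e,t}$ we form $p_{e,t}$ and $\hat y_{e,t}$ as in A.2.

**Gates.** Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$. Let $\zeta(u)=1-\chi(u^2)$. It vanishes for $|u|\le\frac13$ and equals $1$ for $|u|\ge\frac12$. Put $\ell_t=1$ for $t<S$ and $\ell_S=R$. With $\zeta_{e,t}=\zeta(x_{e,t}/\ell_t)$, define

$$a_e=\chi\Big(\zeta_{e,S}+\sum_{e'<e}(1-\zeta_{e',S})\Big),\qquad\omega_{e,t}=a_e\,\chi\Big(\zeta_{e,t}+\sum_{t'<t}(1-\zeta_{e,t'})\Big).$$

The arguments of $\chi$ for two different blocks sum to at least $1$. The same holds for two stages of one block. So the $a_e$ have disjoint supports, and so do the $\omega_{e,t}$.

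Each argument is a sum of nonnegative functions of separate coordinates. Each such function $\phi$, of length scale $\ell$, has $|\phi''|\le C/\ell^2$, and hence $\phi'^2\le C\phi/\ell^2$. The argument is at most $\frac14$ on the support of the gate. Consequently

$$\|\nabla a_e\|\le C/R,\qquad\|\nabla^2a_e\|\le C/R^2,\qquad\|\nabla\omega_{e,t}\|+\|\nabla^2\omega_{e,t}\|\le C.\tag{7}$$

**The common part of the losses.** Let

$$\Theta_{e,t}=\chi\big(\|y_1^e-\hat y_{e,t}\|^2/(8\nu^2)\big).$$

It equals $1$ within distance $\nu$ of $\hat y_{e,t}$ and vanishes beyond distance $\sqrt2\,\nu$. Define the constants

$$G=1+\sup\|\nabla\Theta_{e,t}\|,\qquad\delta_0=\nu/(8G),\qquad\varepsilon_0=\nu/8,\qquad\lambda_0=(G+3)^{-2}.$$

Let $\Omega_t=\{|u|\le\delta_0\}\cup\{|u|\ge\ell_t\}$. Define $\varphi_t$ by $\varphi_t(0)=0$ and $\varphi_t'=\min\{1,\operatorname{dist}(\cdot,\Omega_t)\}$. Let $\psi$ be smooth and compactly supported, with $|\psi'|\le1$ and $\psi(u)=u$ on $[-2,2]$. For a large constant $A$, put

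$$f=-A\sum_{e,t}\varphi_t(x_{e,t}),\qquad g=-\sum_{e,t}\omega_{e,t}\Big[\psi\big(\operatorname{Re}\langle p_{e,t},y_1^e\rangle\big)+\Theta_{e,t}\sin x_{e,t}\Big].$$

**The individual parts.** For each real coordinate $i\in[4n]$, put

$$c_i=R\,\chi(\|y\|^2/R^2)\sum_ea_e\,(Z_ey^e)_i .$$

Put also

$$c_0=2\|\chi'\|_\infty^{1/2}\,R\,\|y\|\,\big(1-\chi(2\|y\|^2/R^2)\big).$$

Assign each of $\pm c_0,\dots,\pm c_{4n}$ to $q$ clients, and the zero function to the remaining clients. If client $k$ receives $c^{(k)}$, let

$$L_k^0=f+g+\tfrac12\|y\|^2+c^{(k)} .$$

For $i\ge1$, the support of $c_i$ has $\|y\|\le R/2$. The function $c_0$ vanishes for $\|y\|\le R/4$. With (7), this shows that every $L_k^0$ is $C$-smooth and that $\|\nabla_xc_i\|\le C\|y\|$. Also $L_k^0(0)=0$ and $L_k^0\ge-\Delta_0$, where $\Delta_0=C(NS+S^2)$.

To control the optimal local losses, add one more coordinate $x_0$ and set

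$$L_k=L_k^0-(\Delta_0+\inf L_k^0)\,\zeta\big(x_0/\sqrt{\Delta_0}\big).$$

These losses are $C$-smooth, and all of them have infimum $-\Delta_0$. Whenever $|x_0|\le\delta_0$, we have $r_k=L_k^0+\Delta_0$, and hence

$$\bar r=f+g+\tfrac12\|y\|^2+\Delta_0,\qquad\sigma^2=\frac{2q}K\sum_{i=0}^{4n}c_i^2 .$$

In particular, $F(0)=\Delta_0$.

**Lemma 5 (No early stationary point).** *Let $\lambda\le\lambda_0$, and let $m$ be large. Suppose that $|x_0|,|x_{N,S}|\le\delta_0$ and $\|\nabla_yF\|\le\varepsilon_0|w|$. Then $|w|\le2$, and some stage has $|x_{e,t}|\le R$ and $|\partial F/\partial x_{e,t}|\ge\frac12$.*

*Proof.* Put $\lambda'=\min\{\lambda,\alpha/\sigma\}$. Then $\nabla F=\nabla\bar r+\lambda'\nabla(\sigma^2/2)$ and $|w|\le1+\lambda'\sigma$.

*Step 1: the weights are bounded.* Let $u=\|y\|^2/R^2$. Since $\|Z_e\|\le2$ and $\chi'$ is supported in $[\frac18,\frac14]$,

$$\sum_{i\ge1}c_i\langle y,\nabla_yc_i\rangle\ge\sum_{i\ge1}c_i^2-2\|\chi'\|_\infty R^2\|y\|^2\,\mathbb 1_{u\ge1/8}\ge\sum_{i\ge1}c_i^2-\tfrac12c_0^2 .$$

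We also have $c_0\langle y,\nabla_yc_0\rangle\ge c_0^2$. Therefore $\langle y,\nabla_y(\sigma^2/2)\rangle\ge\sigma^2/2$. Put $\Xi=\|\nabla_yF\|+G$. As $\|\nabla_yg\|\le G$,

$$\|y\|^2+\lambda'\sigma^2/2\le\Xi\,\|y\| .$$

It follows that $\|y\|\le\Xi$ and

$$\lambda'\sigma\le\sqrt\lambda\,\Xi\le\frac{G+1+\lambda'\sigma}{G+3}.$$

Hence $\lambda'\sigma<1\le\alpha$. This gives $\lambda'=\lambda$, $|w|\le2$, $\|\nabla_yF\|\le2\varepsilon_0$, and $\|y\|\le G+1<R/4$.

*Step 2: one gate is open.* Suppose that the last conclusion of the lemma fails. For each stage with $|x_{e,t}|\le R$,

$$A\varphi_t'(x_{e,t})\le\tfrac12+\|\nabla_xg\|+\lambda\sigma\max_i\|\nabla_xc_i\|\le C,$$

with $C$ independent of $A$. Taking $A\ge C/\delta_0$, every $x_{e,t}$ lies within $\delta_0$ of $\Omega_t$. So either $|x_{e,t}|\le2\delta_0$ or $|x_{e,t}|>\ell_t/2$.

Let $e$ be the first block with $|x_{e,S}|\le2\delta_0$. Let $t$ be the first stage of that block with $|x_{e,t}|\le2\delta_0$. Near our point, $a_e=\omega_{e,t}=1$ and all other gates vanish. Thus, locally,

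$$F=\Delta_0+f+\tfrac12\|y\|^2+\tfrac\kappa2\|Z_ey^e\|^2-\psi\big(\operatorname{Re}\langle p_{e,t},y_1^e\rangle\big)-\Theta_{e,t}\sin x_{e,t}.$$

*Step 3: the linear system is solved.* Differentiating in $y^e$ gives

$$\big\|(I+\kappa Z_e^*Z_e)y^e-\psi'\cdot(p_{e,t},0)\big\|\le2\varepsilon_0+2\delta_0G=\nu/2 .$$

So $\|y^e\|\le2$, and therefore $\psi'=1$. By (6), $\|y_1^e-\hat y_{e,t}\|\le3\nu/4$, so $\Theta_{e,t}=1$. Then

$$\partial F/\partial x_{e,t}=-A\varphi_t'(x_{e,t})-\cos x_{e,t}<-\tfrac12,$$

which is a contradiction. ∎

**Lemma 6 (Slow progress of span protocols).** *A span protocol with fewer than $jNS/2-1$ rounds outputs a point with $x_0=x_{N,S}=0$, with probability at least $0.8$.*

*Proof.* Fix the protocol's coins, and append idle rounds after its output. We describe a referee that reproduces the run, treating the stages in lexicographic order. It *releases* $x_{e,t}$ at the end of stage $(e,t)$, and never releases $x_0$. During block $e$, it knows all earlier unitaries and accesses $O_e$ only through queries.

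The gates give the following property during stage $(e,t)$.

> (∗) Consider a point whose unreleased coordinates are smaller than $\delta_0$ in modulus, and which satisfies $\|y_1^e-\hat y_{e,t}\|\ge2\nu$. Near this point, the gaps do not depend on the unreleased coordinates, on $\hat y_{e,t}$, or on the random objects of later stages and blocks. They depend on later blocks of $y$ only through $\|y\|$.

In stage $(e,t)$ the referee does three things.

1. It draws $b_{e,t}$, and makes $j$ queries to compute $p_{e,t}$ and place it in $\mathcal D$.
2. It simulates the next $j$ rounds, with $\Theta_{e,t}$ replaced by zero.
3. It makes $O(m)$ queries to compute $\hat y_{e,t}$ and place it in $\mathcal D$. If some simulated evaluation had $\|y_1^e-\hat y_{e,t}\|<2\nu$, it rewinds the protocol to just before the first one. It then releases $x_{e,t}$.

We check that the simulation needs only two queries per round. If client $k$ holds $\pm c_i$ with $i\ge1$, the $y_1^e$-part of the gradient of $(Z_ey^e)_i$ is a complex multiple of some $v_k\in\{\mathbf e_l,O_e^*\mathbf e_l:l\in[n]\}$. For the other clients, put $v_k=0$. The referee maintains the following invariant for every vector held by client $k$:

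- its unreleased coordinates and its later blocks vanish;
- its $y_1^e$-part is a known element of $\mathcal D$ plus a known multiple of $v_k$;
- all its other parts are known.

Inner products of $v_k$ with itself and with known elements of $\mathcal D$ require no query. So gaps, gradients and inner products can be computed without queries, and local operations preserve the invariant. The $y_1^e$-part of an average has the form $z+u+O_e^*u'$, with $z\in\mathcal D$, $u$ and $u'$ known. One forward and one backward query determine it and place it in $\mathcal D$.

After the queries of step 3, the distances needed for rewinding are also known. By (∗), the retained part of the simulation agrees with the true run.

A stage uses at most $C_1m$ queries. So at most $\eta n$ queries to $O_e$ precede the drawing of $b_{e,t}$, and at most $4j$ more are made by the end of step 2. By Lemma 4, the stage is rewound with probability at most $0.1$.

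By Markov's inequality, with probability at least $0.8$, at least half of the stages retain all $j$ rounds. In that case the output is produced before $x_{N,S}$ is released. ∎

Lemmas 5 and 6 show that such an output is not $\varepsilon_0$-stationary, since $2\varepsilon_0<\frac12$. A reweighting algorithm may query arbitrary points, so for that model we also hide the coordinates $x$.

**Lemma 7 (Slow progress of reweighting algorithms).** *Let $\lambda\le\lambda_0$, and let $m$ be large. There is a random family of $C$-smooth losses with $F(0)=\Delta_0$ on which every reweighting algorithm with fewer than $jNS/2-1$ rounds fails to output an $\varepsilon_0$-stationary point, with probability at least $3/4$.*

*Proof.* Let $U\in\mathbb R^{d'\times(NS+1)}$ have uniformly random orthonormal columns. For a large radius $\bar R$, let $\pi(\tilde x)=\chi\big(\|\tilde x\|^2/(8\bar R^2)\big)\tilde x$. This map is the identity for $\|\tilde x\|\le\bar R$, and its values have norm at most $2\bar R$. Give client $k$ the loss

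$$L_k\big(U^\top\pi(\tilde x),\,y\big)+\tfrac12\big(\|\tilde x\|-\bar R/2\big)_+^2 .$$

The number $G_1=\max_k\sup\|\nabla_xL_k\|$ has a deterministic bound that does not depend on $\bar R$ or $d'$. The first two derivatives of $\pi$ are bounded by $C$ and $C/\bar R$. So the new losses are $C$-smooth when $\bar R$ is large. Their infima are unchanged, because $L_k$ attains its infimum with $x$ in a fixed bounded box.

*Stationarity.* Consider an $\varepsilon_0$-stationary point at which $x=U^\top\pi(\tilde x)$ has $|x_0|,|x_{N,S}|\le\delta_0$. The added term is common to all clients, so it changes neither $w$ nor $\nabla_yF$. Lemma 5 gives $|w|\le2$ and a stage $(e,t)$.

By stationarity, the gradient of the added term has norm at most $CG_1+1$. For large $\bar R$, this forces $\|\tilde x\|<\bar R$. The component of that gradient along column $(e,t)$ of $U$ is then at most $2(CG_1+1)R/\bar R\le\frac14$. The full gradient therefore has norm at least $\frac14>2\varepsilon_0$. So no such point exists.

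*Progress.* Treat the output as one more query, and use the referee of Lemma 6. It reads a column of $U$ only when it releases that coordinate, and answers as if all unreleased coordinates were zero. A round $(\theta,u,v)$ costs three queries to $O_e$: forward queries at the $y_1^e$-parts of $\theta$ and $u$, and one backward query for $J^*v$. Every queried point then has $y_1^e\in\mathcal D$, and Lemma 4 applies as before.

Given the referee's history, an unreleased column is uniform on the unit sphere of a subspace of dimension at least $d'-NS$. There are at most $jNS$ simulated rounds. For large $d'$, with probability at least $0.99$, every unreleased coordinate of every queried point is smaller than $\delta_0$ in modulus. On this event, (∗) shows that the retained simulation is the true run. So, with probability at least $0.79$, the output has $|x_0|,|x_{N,S}|<\delta_0$. ∎

**Proof of Theorem 2.** Let the absolute constant $\beta_0$ bound the smoothness of all instances in this subsection. Replace each $L_k$ by $aL_k(\cdot/\ell)$, where

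$$\ell=\frac{\beta_0\varepsilon}{\beta\varepsilon_0},\qquad a=\frac{\beta_0\varepsilon^2}{\beta\varepsilon_0^2}.$$

We have $h_{\lambda,\alpha}(ar)=a\,h_{a\lambda,\alpha}(r)$. So this rescaling turns a problem with parameters $(\beta_0,\varepsilon_0,a\lambda,\Delta/a)$ into one with parameters $(\beta,\varepsilon,\lambda,\Delta)$. We may therefore assume that $\beta=\beta_0$ and $\varepsilon=\varepsilon_0$, so that $\lambda\asymp\Lambda$ and $\Delta\asymp T$. The hypothesis $\Lambda\le c$ gives $\lambda\le\lambda_0$.

*Large price.* Suppose that $\mathcal P$ exceeds a large constant. Let $m$ be the largest multiple of $1/\eta$ below

$$c'\min\{(\lambda K)^{1/4},\ (\lambda^2\Delta)^{1/6}\},$$

for a small constant $c'$. Since $n\asymp m^4/\lambda$, the first term ensures that $10n\le K$. Since $S\asymp m^3/\lambda$, the second ensures that $S^2$ is at most a small multiple of $\Delta$. We can thus choose $N\asymp\Delta/S$ with $\Delta_0\le\Delta$. In both models, Lemmas 5–7 give a lower bound of

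$$jNS/2-1\asymp m\Delta\asymp T\mathcal P\quad\text{rounds}.$$

*Bounded price.* It remains to prove an $\Omega(T)$ bound. For reweighting algorithms, take identical clients, so that $h=0$ and $w=\mathbf 1$. Carmon et al. (2020) show that for every randomized first-order method there is a $\beta$-smooth function with initial suboptimality at most $\Delta$ such that, with probability at least $1/2$, none of the first $cT$ iterates has gradient norm at most $\varepsilon$. This is the required bound.

For span protocols, delete $y$, and use one block of $S\asymp\Delta$ stages with all $\ell_t=1$ and $a_1=1$. Set

$$L_k^0=f-\sum_{t\equiv k\ (\mathrm{mod}\ 2)}\omega_t\sin x_t,$$

and equalize the infima with $x_0$ as before, now with $\Delta_0=CS\le\Delta$. If all averages so far are supported on the first $i$ stages, local work reaches only stage $i+1$. After fewer than $S-1$ rounds, the output therefore has $x_0=x_S=0$.

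At such a point the gaps differ by at most $1$, so all weights lie in $[\frac12,\frac32]$. Suppose that the point is $\varepsilon_0$-stationary. The argument of Step 2 of Lemma 5 gives a stage $t$ with $|x_t|\le2\delta_0$ and $\omega_t=1$ nearby. At least a third of the clients hold its term. Hence

$$\partial F/\partial x_t\le-\tfrac16\cos x_t<-2\varepsilon_0,$$

which is a contradiction.

Finally, wherever the instance is random, averaging gives a fixed instance on which the algorithm fails with probability at least $1/2$. ∎
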